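# A Short Proof of Precision–Imprecision Equivalence for Lower Desirability Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

De Cooman showed that four notions attached to a lower desirability function (being reasonable, being representable, natural extension and first-order natural extension) are the same for precise and for imprecise first-order models. I derive all four equivalences, for arbitrary possibility spaces and domains, from a single replacement lemma. The lemma is proven from the definitions, by choosing states greedily and averaging over them. No separation theorem, lower envelope theorem or weak\* topology is needed. Apart from dependent choice, the only non-constructive ingredient is a generalised limit of bounded real sequences, and the equivalence itself implies that such a limit exists.

**Keywords.** Hierarchical uncertainty model, lower desirability, coherence, natural extension, approachability.

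## 1 Introduction

In a hierarchical uncertainty model, a modeller expresses her beliefs about the beliefs of a subject. De Cooman [2] proposed that she do so by giving, for various gambles, her lower probability that the subject finds the gamble almost desirable. She may take the subject to be a Bayesian, or merely to be coherent. The main result of [2], *Precision–Imprecision Equivalence* (PIE), is that this choice affects neither the consistency of her assessments nor their natural extensions. The model is developed further in [3], and Troffaes [8] uses a related one to aggregate expert opinions.

The proof in [2, Theorems 4 and 5] starts from Walley's duality theory [9, Chapter 3], which rests on separation in infinite-dimensional spaces. It takes three facts from that theory: every coherent set of gambles lies in the half-space of some linear prevision; it is the intersection of all such half-spaces; and its lower prevision is the lower envelope of the corresponding linear previsions. The consistency statements are then proven by distinguishing three cases. The extension statements need a second argument, which lifts gambles on precise models to gambles on imprecise ones. This is the simplest earlier proof I know of; I have not been able to consult the proofs in [3].

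The proof below does without the three duality facts, the three cases and the lifting. Each formula in the theory involves only finitely many gambles. So it is enough to replace a given imprecise model by one precise model that does at least as well on those gambles, and the same replacement serves for all four statements. I obtain it from a one-line recursion, whose analysis consists in expanding a square.

The recursion is borrowed from game theory. It is Blackwell's procedure for approaching an orthant [1, 5], with the truncation at zero used in Tammelin's regret matching⁺ [7]. Proving duality results by such adaptive procedures is also a known idea; see [4] for the minimax theorem. As a statement, the replacement lemma is a consequence of Walley's theory. What I contribute is the reduction of the whole of PIE to this finite statement, and the short self-contained proof that results.

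Sections 2 and 3 contain the definitions, and Section 4 the proof. Two examples in Section 5 show that neither the form of the lemma nor its use of a generalised limit is accidental. Section 6 has some closing remarks.

## 2 Preliminary Notions

Let $\Omega$ be any non-empty set of states, and $\mathcal L(\Omega)$ the linear space of *gambles*, that is, of bounded real functions on $\Omega$. A set $\mathcal D$ of almost desirable gambles is *coherent* if it is a convex cone, is closed in the supremum norm, contains every $X\ge0$, and contains no $X$ with $\sup X<0$. Write $\mathbb D$ for the collection of these sets, and $I_{\mathcal D}$ for the indicator of $\mathcal D$. Any gamble that dominates a member of a coherent set is itself a member.

The lower prevision that $\mathcal D\in\mathbb D$ assigns to a gamble $X$ is
$$\widetilde X(\mathcal D)=\sup\{\mu\in\mathbb R: X-\mu\in\mathcal D\},$$
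a number between $\inf X$ and $\sup X$. If it is non-negative, then $X+\epsilon\in\mathcal D$ for all $\epsilon>0$. Since $\mathcal D$ is closed, we get
$$\widetilde X(\mathcal D)\ge0\ \Rightarrow\ X\in\mathcal D.\tag{1}$$

A *linear prevision* is a positive linear functional $P$ on $\mathcal L(\Omega)$ with $P(1)=1$, and $\mathbb P$ is the set of all of them. Because $\inf X\le P(X)\le\sup X$, the half-space $\mathcal D_P=\{X:P(X)\ge0\}$ is coherent. Clearly $\widetilde X(\mathcal D_P)=P(X)$.

A *generalised limit* is a linear functional $\operatorname{Lim}$ on the bounded real sequences such that
$$\liminf_t x_t\le\operatorname{Lim}_t x_t\le\limsup_t x_t.$$
I recall the standard construction. Take a free ultrafilter $\mathcal U$ on $\mathbb N=\{1,2,\dots\}$, and let $\operatorname{Lim}_t x_t$ be $\ell=\sup\{\mu:\{t:x_t\ge\mu\}\in\mathcal U\}$. Then $\{t:|x_t-\ell|\le\epsilon\}\in\mathcal U$ for every $\epsilon>0$. As finite intersections of members of $\mathcal U$ are infinite members of $\mathcal U$, this property determines $\ell$, makes it a cluster point of the sequence, and is preserved under linear combinations. One generalised limit is fixed from now on.

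## 3 Lower Desirability Functions

A *lower desirability function* is a map $\mathfrak d:\mathcal K\to[0,1]$, where $\mathcal K$ is any set of gambles. The modeller regards $\mathfrak d(X)$ as her supremum rate for betting that $X$ belongs to the subject's set $\mathcal D$. Her gain from a finite combination of such bets is a function on $\mathbb D$ of the form
$$G(\mathcal D)=\sum_{k=1}^n\lambda_k\,[I_{\mathcal D}(X_k)-\mathfrak d(X_k)],\tag{2}$$
with $n\ge0$, real $\lambda_k\ge0$, and $X_k\in\mathcal K$ not necessarily distinct. Let $\mathcal G$ be the set of all these functions, and $\mathcal G_1$ the set of those obtained with every $\lambda_k=1$.

The imprecise and the precise first-order model differ only in which sets $\mathcal D$ she considers possible:
$$\mathbb D_i=\mathbb D,\qquad \mathbb D_p=\{\mathcal D_P:P\in\mathbb P\}\subseteq\mathbb D_i.$$
This lets me state the definitions of [2, Sections 4 and 5] for both models at once.

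**Definition 1.** Let $j$ be either $i$ or $p$. The function $\mathfrak d$ is *$j$–reasonable* if for every $G\in\mathcal G_1$, some $\mathcal D\in\mathbb D_j$ satisfies
$$G(\mathcal D)\ge0.\tag{3}$$
It is *$j$–representable* if for every $G\in\mathcal G_1$, integer $m\ge0$ and $X\in\mathcal K$, some $\mathcal D\in\mathbb D_j$ satisfies
$$G(\mathcal D)\ge m\,[I_{\mathcal D}(X)-\mathfrak d(X)].\tag{4}$$
Its *$j$–natural extension* and *first-order $j$–natural extension* are given, for $X\in\mathcal L(\Omega)$, by
$$\mathfrak e_j(X)=\sup_{G\in\mathcal G}\ \inf_{\mathcal D\in\mathbb D_j}\,[I_{\mathcal D}(X)-G(\mathcal D)],\tag{5}$$
$$\underline E^1_j(X)=\sup_{G\in\mathcal G}\ \inf_{\mathcal D\in\mathbb D_j}\,[\widetilde X(\mathcal D)-G(\mathcal D)].\tag{6}$$

In [2], the extensions are considered only for reasonable $\mathfrak d$. The formulae make sense for every $\mathfrak d$ if the value $+\infty$ is allowed.

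## 4 Precision–Imprecision Equivalence

Suppose the modeller has placed the bets $G$, and is considering one further gamble $X$. In each of (3)–(6) we look for a subject who makes her gain $G$ large, and in (4)–(6) he should also think little of $X$. The next lemma says that a Bayesian can play this part at least as well as any coherent subject.

**Lemma 2 (Replacement).** *For any $\mathcal D\in\mathbb D$, $G\in\mathcal G$ and $X\in\mathcal L(\Omega)$, there is a $P\in\mathbb P$ such that*
$$G(\mathcal D_P)\ge G(\mathcal D),\qquad \widetilde X(\mathcal D_P)\le\widetilde X(\mathcal D),\qquad I_{\mathcal D_P}(X)\le I_{\mathcal D}(X).\tag{7}$$

*Proof.* Put $c=\widetilde X(\mathcal D)$ and $Z_0=c-X$. Let $Z_1,\dots,Z_r$ be those gambles $X_k$ in (2) that belong to $\mathcal D$. It suffices to find a $P\in\mathbb P$ with $P(Z_k)\ge0$ for $k=0,\dots,r$. Indeed, every bet in $G$ that is won at $\mathcal D$ is then won at $\mathcal D_P$, which gives the first inequality. The second is $P(Z_0)\ge0$, and the third follows from the second by (1).

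Consider the bounded map $Z=(Z_0,\dots,Z_r):\Omega\to\mathbb R^{r+1}$. For every vector $a\ge0$ there is a state $\omega$ with $a\cdot Z(\omega)\ge-1$. Otherwise $a_0(X-c)-1$ would dominate $\sum_{k=1}^ra_kZ_k$, and so belong to $\mathcal D$. This is impossible, because $-1\notin\mathcal D$ and, for $a_0>0$, $X-(c+1/a_0)\notin\mathcal D$.

Starting from $s_0=0\in\mathbb R^{r+1}$, we can therefore choose states $\omega_t$ and define vectors $s_t\ge0$, for $t=1,2,\dots$, such that
$$s_{t-1}\cdot Z(\omega_t)\ge-1,\qquad s_t=\bigl(s_{t-1}-Z(\omega_t)\bigr)^+,$$
where the positive part is taken componentwise. With the Euclidean norm and $C=2+\sup_\omega\|Z(\omega)\|^2$,
$$\|s_t\|^2\le\|s_{t-1}-Z(\omega_t)\|^2\le\|s_{t-1}\|^2+C,$$
so $\|s_T\|\le\sqrt{CT}$ for all $T$. Summing the inequalities $Z(\omega_t)\ge s_{t-1}-s_t$ gives $\sum_{t=1}^TZ(\omega_t)\ge-s_T$, and hence
$$\frac1T\sum_{t=1}^TZ_k(\omega_t)\ge-\sqrt{C/T},\qquad k=0,\dots,r.$$
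Now
$$P(Y)=\operatorname{Lim}_T\ \frac1T\sum_{t=1}^TY(\omega_t),\qquad Y\in\mathcal L(\Omega),$$
is linear and positive, with $P(1)=1$ and $P(Z_k)\ge0$ for all $k$. ∎

The vector $s_t$ records how far each gamble $Z_k$ has fallen behind so far. The next state is chosen with these shortfalls as weights, and this keeps them of order at most $\sqrt t$. Both parts of PIE can now be read off from (7).

**Theorem 3 (PIE, Part I).** *For a lower desirability function, the properties $i$–reasonable and $p$–reasonable are equivalent, and so are the properties $i$–representable and $p$–representable.*

*Proof.* A solution of (3) or (4) in $\mathbb D_p$ also lies in $\mathbb D_i$. Conversely, by (7), a solution $\mathcal D\in\mathbb D_i$ remains a solution when it is replaced by $\mathcal D_P$; for (3), use any $X$ in the lemma. ∎

**Theorem 4 (PIE, Part II).** *For every lower desirability function and every gamble $X$, we have $\mathfrak e_i(X)=\mathfrak e_p(X)$ and $\underline E^1_i(X)=\underline E^1_p(X)$.*

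*Proof.* Fix $G\in\mathcal G$. By (7), replacing $\mathcal D$ by $\mathcal D_P$ does not increase the bracketed expression in (5) or in (6). So its infimum over $\mathbb D_i$ equals its infimum over the subset $\mathbb D_p$. Take the supremum over $G$. ∎

These two theorems contain Theorems 4 and 5 of [2]. There, the two equalities of Part II are stated for reasonable and for representable $\mathfrak d$, respectively; neither proof needs these hypotheses.

## 5 Examples

The lemma keeps any finite number of gambles inside the subject's set, but only one gamble outside it. The first example shows that this asymmetry cannot be removed.

*Example 5.* Let $\Omega=\{-1,1\}$, $X(\omega)=\omega$ and $\mathcal D=\{Y:Y\ge0\}$. Neither $X$ nor $-X$ belongs to $\mathcal D$, whereas every $\mathcal D_P$ contains at least one of them. So the last inequality in (7) cannot in general be achieved for two gambles simultaneously. Definition 1 never asks for this.

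The second example shows that every proof of PIE must produce a generalised limit.

*Example 6.* Let $\Omega=\mathbb N$, $X(\omega)=-1/\omega$, $\mathcal K=\{X\}$ and $\mathfrak d(X)=1$. The set $\{Y:\liminf_\omega Y(\omega)\ge0\}$ is coherent and contains $X$, so $\mathfrak d$ is $i$–reasonable. By Part I it is $p$–reasonable, so some $P\in\mathbb P$ has $P(X)\ge0$. Since $X\le0$, in fact $P(X)=0$.

A gamble with finite support lies between $bX$ and $-bX$ for some $b>0$, so $P$ vanishes on it. If $\mu<\liminf Y$, then $Y-\mu$ is the sum of such a gamble and a non-negative one, whence $P(Y)\ge\mu$. Applying this to $-Y$ as well, we find that $\liminf Y\le P(Y)\le\limsup Y$. Thus $P$ is a generalised limit.

Given $\operatorname{Lim}$, the only choices made in Section 4 are the successive ones of the states $\omega_t$. So in Zermelo–Fraenkel set theory with dependent choice, PIE is *equivalent* to the existence of a generalised limit. That existence is known to be unprovable in this theory, provided the theory is consistent [6].

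## 6 Conclusion

Precision–Imprecision Equivalence holds because each of its formulae asks the subject to accept finitely many gambles and to put a low price on at most one. A long-run average over greedily chosen states can meet these demands whenever a coherent subject can. The proof never has to represent an entire imprecise model by precise ones. Example 5 marks the limits of the method: it does not extend as it stands to second-order assessments that involve the rejection of several gambles at once, as assessments of upper desirability would.
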